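\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\KR}{\mathrm{KR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title{Unbalanced Optimal Transport on a Tree Has No Short Sketch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study asks how many bits of a measure must be kept in order to estimate its unbalanced optimal transport distance to another measure on a known tree. For balanced transport, $O(\varepsilon^{-2})$ words give relative error $\varepsilon$. We prove that no polynomial in $1/\varepsilon$ suffices in the unbalanced case. Specifically, the Kantorovich Rubinstein distance requires $(1/\varepsilon)^{(1/8-o(1))\log(1/\varepsilon)}$ bits on a tree with unit edge lengths and unit penalty, although it is within a factor of two of the $\ell_1$ distance there. The bound is unconditional, holds even for additive error, and remains superpolynomial for any constant number of rounds or streaming passes. We then construct a sketch of quasi-polynomial size for additive error in the same setting. Thus the dependence on the accuracy is neither polynomial nor exponential.
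\end{abstract}

\section{Introduction}

Tree metrics make optimal transport (OT) cheap in two ways. First, the distance can be computed in linear time. Second, it is the $\ell_1$ distance between the vectors of subtree masses, weighted by edge lengths \cite{evans}. Each measure can therefore be replaced by a short random summary, called a sketch, from which its distance to any other measure can be estimated with relative error $\varepsilon$. On a tree with $n$ nodes and integer total mass at most $U$, a sketch of $O(\varepsilon^{-2}\log(nU))$ bits is enough \cite{indyk,knw}.

Sato, Yamada, and Kashima \cite{sato} extended the first advantage to unbalanced OT. Their dynamic program computes the generalized Kantorovich Rubinstein (GKR) distance on a tree in $O(n\log^2 n)$ time. However, it reads both measures in full. When measures arrive as streams of events or are stored on different machines, one would like the second advantage as well.

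We show that it is lost already in the simplest case of GKR, the Kantorovich Rubinstein (KR) distance in which crossing an edge, creating mass, and destroying mass all cost one. The superpolynomial gap appears only at high accuracy. In this case the distance lies between $\frac12\|\mu-\nu\|_1$ and $\|\mu-\nu\|_1$, so any fixed factor above two is achievable with $O(\log(nU))$ bits.

A small example shows the source of the difficulty. Suppose that a node demands one unit and its two children supply $x_1,x_2\in\{0,1\}$ units. The demand left after serving the node from its children is the NOR of $x_1$ and $x_2$. Unbalanced transport on a tree thus evaluates formulas. This alone gives only polynomial bounds, since a formula with $N$ such gates uses about $N$ units of mass. Our main step is a gadget that multiplies the number of retrievable bits by an arbitrary $q$, while it multiplies the mass by only four and adds $O(q)$. After $k$ repetitions, mass $O(4^kq)$ stores $q^k$ bits.

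We make two contributions. \textbf{Hardness result:} Sketching the KR distance on a tree requires $2^{\Omega(\log^2(1/\varepsilon))}$ bits. The same order of exponent holds for any constant number of rounds, and for balanced OT on planar graphs of treewidth two. \textbf{Quasi-polynomial sketch:} With unit lengths and unit penalty, $2^{O(\log^8(1/\varepsilon))}\log(nU)$ bits suffice for additive error on every tree.

\section{Related Work}

Closed forms for unbalanced OT are known on ultrametric trees \cite{heinemann} and for a regularized variant on general trees \cite{le}. Our result shows that no $\ell_1$-type formula can be accurate to arbitrarily small relative error for the KR distance on general trees, because such a formula would yield a short sketch.

The closest work on sketching is by McGregor and Stubbs \cite{mcgregor}. They give $(1+\varepsilon)$-approximate linear sketches for balanced OT on cycles, and more generally on graphs, at a cost that grows with the number of edges outside a spanning tree. Unbalanced OT on a tree is balanced OT on the tree plus one extra node \cite{guittet}. We show that this single node rules out a polynomial dependence on $1/\varepsilon$.

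Known lower bounds for sketching OT exploit its large distance from $\ell_1$-like spaces \cite{aik,akr}; see \cite{gartland} for recent distortion bounds. They do not apply to a norm within a factor of two of $\ell_1$. To our knowledge, the best earlier bound for our problem is the one inherited from $\ell_1$ estimation, which is $\varepsilon^{-2}$ up to a logarithmic factor \cite{knw}. Streaming lower bounds for matchings in forests \cite{esfandiari} hide the edges of the forest, whereas our tree is public.

We use several known tools. The lower bound reduces from augmented indexing and applies round elimination \cite{mnsw,sen}. Reading the leading coefficient of a polynomial over $\mathbb{F}_2$ by discrete derivatives, after subtracting the known terms, goes back to Reed \cite{reed}. Our measure of formula size is a variant of the path norm of a neural network \cite{neyshabur}. The upper bound uses Baker's shifting technique \cite{baker} and an entropy decrement argument in the spirit of correlation rounding \cite{rt}. Its core is the estimation of deeply nested expectations. Plain nested sampling is exponential in the depth \cite{kearns}, and the method of Goldberg and Chen for optimal stopping is exponential in the inverse accuracy \cite{goldberg}. Lemma \ref{lem:nested} uses a number of samples that is quasi-polynomial in both.

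\textbf{Limitation of our results:} The exponents $2$ and $8$ do not match. The upper bound covers only unit lengths, unit penalty, and additive error, and we do not bound the running time of its decoder. Larger lower bounds may hold for general GKR distances. The lower bound is asymptotic and uses trees of size exponential in a power of $1/\varepsilon$.

\section{Background}

\textbf{Notations.} We write $[x]_+=\max(x,0)$ and $[q]=\{1,\dots,q\}$. The symbol $\oplus$ is addition modulo two, and $\log$ has base two. Throughout, $\mathcal{T}$ is a rooted tree with $n$ nodes and unit edge lengths, and $d$ is its path metric. In a formula about a node $v$, the sum $\sum_c$ runs over the children of $v$. A measure is a nonnegative vector indexed by the nodes.

\textbf{Unbalanced optimal transport.} Let $\mathcal{U}^-(\mu,\nu)$ be the set of nonnegative matrices with row sums at most $\mu$ and column sums at most $\nu$. The KR distance with unit penalty is
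\[
\KR(\mu,\nu)=\min_{\pi\in\mathcal{U}^-(\mu,\nu)}\ \sum_{u,v}d(u,v)\pi_{uv}+(\|\mu\|_1-\|\pi\|_1)+(\|\nu\|_1-\|\pi\|_1).
\]
This is the GKR distance of \cite{sato} with $\lambda_c=\lambda_d=1$, so our lower bounds apply to GKR. Rescaling the edges extends them to any constant penalty $\lambda>0$.

\section{Sketching the Kantorovich Rubinstein Distance}

We formulate sketching as a communication problem. This places no restriction on the form of the summary or on the time spent computing it.

\begin{problem}[KR estimation on tree metrics]\label{prob}
\textbf{Input:} The tree $\mathcal{T}$, an integer $U$, and $\varepsilon\in(0,1/2]$ are public. Alice holds $\mu$ and Bob holds $\nu$. Both measures are integral and have total mass at most $U$. \textbf{Output:} A number within $\varepsilon(\|\mu\|_1+\|\nu\|_1)$ of $\KR(\mu,\nu)$, with probability at least $2/3$.
\end{problem}

In an $r$-message protocol, the players share random bits and speak alternately, starting with Alice. The receiver of the last message answers. A sketch gives a one-message protocol. Since $\KR(\mu,\nu)\le\|\mu\|_1+\|\nu\|_1$, an estimate with relative error $\varepsilon$ also solves Problem \ref{prob}.

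\begin{theorem}\label{thm:lower}
For all integers $r,k,q\ge1$, there are a tree of maximum degree at most four and a bound $U$, with $\log(nU)=O(rkq)$, such that the following holds. If $\varepsilon\le\frac1{60}(12\cdot4^kq)^{-r}$, every $r$-message protocol for Problem \ref{prob} sends $\Omega(q^k/r^2)$ bits.
\end{theorem}

The proofs of all statements are in the appendices. Taking $q=4^k$ gives our main bound.

\begin{corollary}\label{cor:main}
Fix $r\ge1$. For every sufficiently small $\varepsilon$, there are a tree and a bound $U$ with $\log(nU)\le1/\varepsilon$ for which every $r$-message protocol for Problem \ref{prob} sends at least
\[
(1/\varepsilon)^{\left(\frac1{8r^2}-o(1)\right)\log(1/\varepsilon)}
\]
bits. In particular, $\mathrm{poly}(1/\varepsilon,\log(nU))$ bits do not suffice for relative error $\varepsilon$, either for a sketch or for an insertion-only streaming algorithm with a constant number of passes. This last conclusion also holds for balanced OT on unweighted planar graphs of treewidth two.
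\end{corollary}

One might expect that a better construction would give an exponential bound. The next theorem excludes this.

\begin{theorem}\label{thm:upper}
On every tree, Problem \ref{prob} has a one-message protocol with $2^{O(\log^8(1/\varepsilon))}\log(nU)$ bits.
\end{theorem}

\section{Hard Instances on Tree Metrics}

\textbf{Summary.} We first show that the KR distance evaluates weighted formulas, using mass proportional to their weighted size. We then build a formula that lets Bob read any one of Alice's $q^k$ bits, provided that he knows the preceding ones. The formula has very many gates, but almost all of them take averages, which add little to the weighted size.

\textbf{Dynamic programming.} Let $x=\mu-\nu$. Define the surplus $a_v$ and the deficit $b_v$ from the leaves to the root by
\begin{equation}\label{eq:dp}
a_v=\Big[x_v-\sum_c b_c\Big]_+,\qquad b_v=\Big[-x_v-\sum_c a_c\Big]_+.
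\end{equation}
A \emph{matching} assigns nonnegative amounts to the edges $uv$ with $x_ux_v<0$, so that the amounts at each node $v$ sum to at most $|x_v|$. Its value is the total amount.

\begin{lemma}\label{lem:dp}
Let $m^*$ be the maximum value of a matching. Then $\KR(\mu,\nu)=\|x\|_1-m^*=\sum_v(a_v+b_v)$. The second equality also holds on rooted forests.
\end{lemma}

Since $0\le m^*\le\|x\|_1/2$, this gives the factor-two comparison with $\ell_1$ stated above.

\textbf{Formulas.} A \emph{leaf} is any $\{0,1\}$-valued function of Alice's input alone or of Bob's input alone. It has size $1$. A \emph{formula} is a leaf or a gate
\[
F=\Big[1-\sum_iw_iF_i\Big]_+,\qquad\text{of size}\quad |F|=1+\sum_iw_i|F_i|,
\]
with at most three subformulas $F_i$ and weights $w_i\in\{\frac12,1,2\}$. All values lie in $[0,1]$. We write $\neg F=[1-F]_+=1-F$.

\begin{lemma}\label{lem:formula}
For every formula $F$ of height $h\ge1$, there are a tree of maximum degree at most four with $2^{O(h)}$ nodes, a measure $\mu$ determined by Alice's input, and measures $\nu'\le\nu$ determined by Bob's input, such that
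\[
\KR(\mu,\nu)-\KR(\mu,\nu')=F,\qquad \|\mu\|_1+\|\nu\|_1\le2|F|.
\]
All masses are multiples of $2^{-h}$.
\end{lemma}

\textbf{The derivative gadget.} Suppose that Bob knows $i\in[q]$, and that formulas $Z_t$, indexed by $t\in\{0,1\}^q$, take values
\begin{equation}\label{eq:promise}
Z_t=\sigma t_i\oplus\varphi(t_1,\dots,t_{i-1})
\end{equation}
for a bit $\sigma$ and a Boolean function $\varphi$. Neither player needs to know $\sigma$ or $\varphi$. We want to compute $\sigma$. Testing the $q$ possible directions separately would multiply the size by about $q$. Instead, we arrange the $Z_t$ in one complete binary tree, and Bob chooses the level at which it acts nonlinearly.

Let $e_j=\one[i=j]$, which is a leaf of Bob. Set $G_t=Z_t$ for $t\in\{0,1\}^q$. For $j=q,\dots,1$ and $u\in\{0,1\}^{j-1}$, set
\begin{equation}\label{eq:gadget}
G_u=\big[1-\tfrac12\neg G_{u0}-\tfrac12\neg G_{u1}-\tfrac12e_j\big]_+=\tfrac12\big[G_{u0}+G_{u1}-e_j\big]_+.
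\end{equation}
Define $\bar G_u$ in the same way from the formulas $\neg Z_t$.

\begin{lemma}\label{lem:gadget}
Under \eqref{eq:promise}, the formula $[1-2G_\emptyset-2\bar G_\emptyset]_+$ equals $\sigma$. If every $Z_t$ has size at most $S$, then this formula has size at most $4S+10q+3$.
\end{lemma}

\textbf{Iterating the gadget.} Alice treats her bits as the coefficients of a polynomial in $k$ blocks of $q$ variables. Bob cancels the terms that he knows, which leaves the desired bit as the leading coefficient. One layer of gadgets per block extracts it.

\begin{lemma}\label{lem:index}
Let $M=q^k$. Suppose that Alice holds bits $A_1,\dots,A_M$, and Bob holds $i\in[M]$ and $A_1,\dots,A_{i-1}$. There is a formula of size at most $12\cdot4^kq$ and height $O(kq)$ that equals $A_i$.
\end{lemma}

This task is augmented indexing, and one message needs $\Omega(M)$ bits to solve it. Composing the formula with itself, with the roles of the players alternating, gives Theorem \ref{thm:lower}.

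\section{A Quasi-Polynomial Sketch}

\textbf{Summary.} After division by the $\mu$-mass of each subtree, \eqref{eq:dp} becomes a nested expectation over a random walk that Alice can simulate. Bob's measure enters only through monotone functions applied between the expectations. Alice must therefore sample the walk without knowing these functions.

\textbf{Nested expectations.} A \emph{labeled chain of depth $D$} is a finite Markov chain that reaches an absorbing state $\bot$ from every state within $D$ steps. Each state $s$ has a label, which determines a nondecreasing $1$-Lipschitz function $g_s\colon[0,1]\to[0,1]$. We require $g_\bot\equiv1$. With $s'$ a random successor of $s$, define
\[
Y_s=\E[V_{s'}],\qquad V_s=g_s(Y_s).
\]
A \emph{shape} is a rooted tree. A \emph{probe} of shape $R$ from $s$ places $s$ at the root of $R$, places at each other node an independently drawn successor of its parent's state, and reports all labels. A decoder knows the chain and sees the probe, but it is not told $s$.

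\begin{lemma}\label{lem:nested}
For $D\ge2$ and $\delta\in(0,1/2]$, there is a shape with $2^{O(\log^8(D/\delta))}$ nodes, depending only on $D$ and $\delta$, with the following property. For every labeled chain of depth $D$, there is a randomized decoder that, given a probe from any state $s$, estimates $Y_s$ within $\delta$ with probability at least $2/3$.
\end{lemma}

The idea is that a monotone $1$-Lipschitz function can be nonlinear only by contracting its input, and contraction removes uncertainty. We halve the error by repeatedly enlarging the probe. Each enlargement either yields the better estimate or removes an inverse polylogarithmic fraction of the entropy of the nonlinear terms. Hence polylogarithmically many levels of nesting suffice, although the expectation has $D$ levels. Theorem \ref{thm:upper} follows by cutting the tree into pieces of depth $O(1/\varepsilon)$.

\section{Conclusion}

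Balanced and unbalanced OT on a tree have nearly the same time complexity, but their sketching complexities differ superpolynomially. With unit lengths and unit penalty, a quasi-polynomial dependence on $1/\varepsilon$ is both necessary and sufficient for additive error. It remains open whether a quasi-polynomial sketch exists for arbitrary edge lengths and penalties.

\section*{Broader Impact}

The results are theoretical, and we foresee no direct societal consequences.

\begin{thebibliography}{99}
\bibitem{aik} A. Andoni, P. Indyk, and R. Krauthgamer. Earth mover distance over high-dimensional spaces. In \emph{SODA}, 2008.
\bibitem{akr} A. Andoni, R. Krauthgamer, and I. Razenshteyn. Sketching and embedding are equivalent for norms. In \emph{STOC}, 2015.
\bibitem{baker} B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. \emph{J. ACM}, 41, 1994.
\bibitem{esfandiari} H. Esfandiari, M. Hajiaghayi, V. Liaghat, M. Monemizadeh, and K. Onak. Streaming algorithms for estimating the matching size in planar graphs and beyond. In \emph{SODA}, 2015.
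\bibitem{evans} S. N. Evans and F. A. Matsen. The phylogenetic Kantorovich--Rubinstein metric for environmental sequence samples. \emph{J. R. Stat. Soc. B}, 74, 2012.
\bibitem{gartland} C. Gartland and M. Ostrovskii. Lower estimates for $L_1$-distortion of transportation cost spaces. arXiv:2602.14852, 2026.
\bibitem{goldberg} D. A. Goldberg and Y. Chen. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.
\bibitem{guittet} K. Guittet. Extended Kantorovich norms: a tool for optimization. Technical report, INRIA, 2002.
\bibitem{heinemann} F. Heinemann, M. Klatt, and A. Munk. Kantorovich--Rubinstein distance and barycenter for finitely supported measures: foundations and algorithms. arXiv:2112.03581, 2021.
\bibitem{indyk} P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. \emph{J. ACM}, 53, 2006.
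\bibitem{knw} D. M. Kane, J. Nelson, and D. P. Woodruff. On the exact space complexity of sketching and streaming small norms. In \emph{SODA}, 2010.
\bibitem{kearns} M. Kearns, Y. Mansour, and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. \emph{Machine Learning}, 49, 2002.
\bibitem{le} T. Le and T. Nguyen. Entropy partial transport with tree metrics: theory and practice. In \emph{AISTATS}, 2021.
\bibitem{mcgregor} A. McGregor and D. Stubbs. Sketching earth-mover distance on graph metrics. In \emph{APPROX}, 2013.
\bibitem{mnsw} P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. \emph{J. Comput. Syst. Sci.}, 57, 1998.
\bibitem{neyshabur} B. Neyshabur, R. Tomioka, and N. Srebro. Norm-based capacity control in neural networks. In \emph{COLT}, 2015.
\bibitem{rt} P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.
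\bibitem{reed} I. S. Reed. A class of multiple-error-correcting codes and the decoding scheme. \emph{Trans. IRE Prof. Group Inf. Theory}, 4, 1954.
\bibitem{sato} R. Sato, M. Yamada, and H. Kashima. Fast unbalanced optimal transport on a tree. In \emph{NeurIPS}, 2020.
\bibitem{sen} P. Sen and S. Venkatesh. Lower bounds for predecessor searching in the cell probe model. \emph{J. Comput. Syst. Sci.}, 74, 2008.
\end{thebibliography}

\appendix

\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:dp}]
Take an optimal $\pi$ of maximum trace, and suppose that $\pi_{vv}<\min(\mu_v,\nu_v)$. Then some mass at $v$ is sent away or destroyed, and some is received or created. Keep a small amount at $v$ instead. If it was both received from $u$ and sent to $w$, send it from $u$ to $w$. If only one of these transports occurred, replace it by destruction at $u$ or creation at $w$. The cost does not increase and the trace does, a contradiction.

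We may therefore assume that $\mu=[x]_+$ and $\nu=[-x]_+$. The objective becomes $\|x\|_1-\sum_{u,v}(2-d(u,v))\pi_{uv}$. The supports are disjoint, so only pairs at distance one can lower it. Thus $\KR(\mu,\nu)=\|x\|_1-m^*$.

Consider a leaf whose edge is allowed in a matching. Some maximum matching puts on this edge the smaller of its two endpoint capacities, because amounts can be moved to it from the other edges at the parent. Fix this amount, reduce the parent's capacity, delete the leaf, and repeat. A leaf whose edge is not allowed is simply deleted. By induction, once all children of $v$ are deleted, the remaining capacity of $v$ is $a_v+b_v$. The amount matched between $v$ and its children is therefore $|x_v|-a_v-b_v$. Summing over $v$ proves the second equality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:formula}]
Take the syntax tree of $F$. Assign even depths, including the root, to Bob, and odd depths to Alice. If a leaf $f$ is assigned to the player who does not know it, replace it by the gate $\neg\bar f$, where $\bar f=1-f$ is a new leaf one level lower. This at most doubles the size.

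Let $\omega_v$ be the product of the weights on the path from the root to $v$. Then $\sum_v\omega_v\le2|F|$, and each $\omega_v$ is a multiple of $2^{-h}$. The owner of $v$ places mass $\omega_v$ there if $v$ is a gate, and mass $\omega_vf$ if $v$ is a leaf $f$. This defines $\mu$ and $\nu$. We have $b_v=0$ at Alice's nodes and $a_v=0$ at Bob's nodes. By \eqref{eq:dp} and induction, $a_v+b_v=\omega_vF_v$, where $F_v$ is the subformula at $v$.

Let $\nu'$ be $\nu$ with the mass at the root removed. This changes the root's term in Lemma \ref{lem:dp} from $F$ to $0$ and changes no other term.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gadget}]
Suppose that $u$ has length at least $i$. Then $Z_t$ has the same value for all extensions $t$ of $u$, and every gate \eqref{eq:gadget} at or below $u$ takes an average. Hence $G_u$ is this common bit and $\bar G_u$ is its complement.

Suppose that $u$ has length $i-1$. Then $G_u=\frac12$ if the bits $G_{u0}$ and $G_{u1}$ are both one, and $G_u=0$ otherwise. Likewise, $\bar G_u=\frac12$ if they are both zero, and $\bar G_u=0$ otherwise. The two bits agree exactly when $\sigma=0$, so $G_u+\bar G_u=(1-\sigma)/2$.

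All higher gates take averages. Thus $G_\emptyset+\bar G_\emptyset=(1-\sigma)/2$, and the output is $\sigma$.

If $G_{u0}$ and $G_{u1}$ have size at most $S'$, then $|G_u|\le1+(S'+1)+\frac12=S'+\frac52$. The total size is at most $1+2(S+\frac52q)+2(S+1+\frac52q)=4S+10q+3$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:index}]
Index the bits by $J=(j_1,\dots,j_k)\in[q]^k$ in decreasing lexicographic order. Bob then holds $I=(i_1,\dots,i_k)$ and knows $A_J$ for all $J>I$. For $t^1,\dots,t^k\in\{0,1\}^q$, put
\[
P=\bigoplus_{J}A_J\,t^1_{j_1}\cdots t^k_{j_k},\qquad Q=\bigoplus_{J>I}A_J\,t^1_{j_1}\cdots t^k_{j_k}.
\]
For each fixed $(t^1,\dots,t^k)$, both $P$ and $\bar P=1-P$ are leaves of Alice, and $Q$ and $\bar Q=1-Q$ are leaves of Bob. For $0\le\ell\le k$, define
\[
Z^\ell(t^{\ell+1},\dots,t^k)=\bigoplus_{\substack{J\le I\\ j_1=i_1,\dots,j_\ell=i_\ell}}A_J\,t^{\ell+1}_{j_{\ell+1}}\cdots t^k_{j_k}.
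\]
Then $Z^k=A_I$. Also,
\[
Z^0=P\oplus Q=\big[1-[1-P-Q]_+-[1-\bar P-\bar Q]_+\big]_+
\]
is a formula of size $S_0=7$.

Every term of $Z^{\ell-1}$ has $j_\ell\le i_\ell$. The terms with $j_\ell=i_\ell$ sum to $t^\ell_{i_\ell}Z^\ell$. The other terms depend on $t^\ell$ only through its first $i_\ell-1$ coordinates. Hence, for each fixed $(t^{\ell+1},\dots,t^k)$, the values of $Z^{\ell-1}$ indexed by $t^\ell$ satisfy \eqref{eq:promise} with $i=i_\ell$ and $\sigma=Z^\ell$.

By Lemma \ref{lem:gadget}, each value of $Z^\ell$ has a formula of size at most $S_\ell=4S_{\ell-1}+10q+3$. The height grows by $O(q)$ at each step. Finally, $S_k\le4^k(8+10q/3)\le12\cdot4^kq$.
\end{proof}

Let $f(\alpha,\beta)$ be a partial function with a distribution on its domain. Define $f^{(M)}$ and its input distribution as follows. Draw independent pairs $(\alpha_j,\beta_j)$ for $j\in[M]$ and a uniform $i\in[M]$. Alice receives $\alpha_1,\dots,\alpha_M$. Bob receives $i$, $\beta_i$, and $\alpha_1,\dots,\alpha_{i-1}$. The answer is $f(\alpha_i,\beta_i)$. We recall the proof of the following lemma because we apply it to partial functions.

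\begin{lemma}[round elimination \cite{mnsw,sen}]\label{lem:round}
Suppose that a deterministic protocol for $f^{(M)}$ has error probability $e$ and starts with an $\ell$-bit message from Alice. Then $f$ has a deterministic protocol with error probability at most $e+\sqrt{\ell/M}$ in which this message is omitted and the remaining messages have the same senders and lengths.
\end{lemma}

\begin{proof}
Let $X$ be the first message. By the chain rule, the mutual information between $X$ and $\alpha_i$ given $(i,\alpha_{<i})$ is at most $\ell/M$. On input $(\alpha,\beta)$, the players set $(\alpha_i,\beta_i)=(\alpha,\beta)$ and draw $(i,\alpha_{<i},X)$ publicly, independently of the input. Alice draws $\alpha_{>i}$ from its true conditional distribution given $(i,\alpha_{\le i},X)$, or arbitrarily if this is undefined.

In the true distribution, $\beta_i$ is conditionally independent of the other variables given $\alpha_i$. By Pinsker's inequality, the simulated and true distributions are therefore within $\sqrt{\ell/M}$ in total variation. The players run the rest of the protocol, and we fix the best choice of coins.
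\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $M=q^k$ and $L=12\cdot4^kq$. Let $f_0$ be the XOR of two independent uniform bits, one held by each player. Obtain $f_j$ from $f_{j-1}$ by exchanging the players and then applying $f\mapsto f^{(M)}$.

We claim that $f_j$ has a formula of size at most $7L^j$ and height $O(1+jkq)$. For $j=0$, use the XOR formula above. Given a formula for $f$, we obtain one for $f^{(M)}$ as follows. Bob evaluates his leaves on $\beta_i$. Each leaf $\psi(\alpha)$ of Alice is replaced by the formula of Lemma \ref{lem:index} for the bits $\psi(\alpha_1),\dots,\psi(\alpha_M)$, of which Bob knows the first $i-1$. This multiplies the size by at most $L$ and adds $O(kq)$ to the height, which proves the claim.

Apply Lemma \ref{lem:formula} to the formula for $f_r$, and multiply all masses by $2^h$ to make them integral. Then $\log(nU)=O(rkq)$. Suppose that Problem \ref{prob} has an $r$-message protocol with $\ell$ bits. Run a constant number of copies in parallel on $(\mu,\nu)$ and on $(\mu,\nu')$, and take the two medians. With probability at least $3/4$, their difference divided by $2^h$ is within $2\varepsilon\cdot14L^r<1/2$ of $f_r$.

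Thus $f_r$ has a protocol with error at most $1/4$ and $r$ messages of $O(\ell)$ bits each. Fix its coins and apply Lemma \ref{lem:round} $r$ times. We obtain a protocol for $f_0$ with no messages and error at most $1/4+r\sqrt{O(\ell)/M}$. Every such protocol has error at least $1/2$. Hence $\ell=\Omega(M/r^2)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Let $k$ be the largest integer with $(12\cdot16^k)^r\le1/(60\varepsilon)$, and let $q=4^k$. Then $k=\log(1/\varepsilon)/(4r)-O(1)$ and $q^k=2^{2k^2}$. Also, $\log(nU)=O(rk\varepsilon^{-1/(2r)})\le1/\varepsilon$ for small $\varepsilon$. Theorem \ref{thm:lower} gives the displayed bound.

A streaming algorithm with $p$ passes, run on the unit masses of $\mu$ followed by those of $\nu$, gives a protocol with $2p-1$ messages.

For balanced OT, join a new node $o$ to every node of the tree by a unit edge. The graph is planar and has treewidth two, and its metric on the tree nodes is $\min(d,2)$. Each player adds mass at $o$ to reach total mass $2U$. A sub-coupling of $\mu$ and $\nu$ extends to a coupling of no greater cost, by sending destroyed mass to $o$ and taking created mass from $o$. Conversely, restricting a coupling to pairs of tree nodes with $d\le1$ gives a sub-coupling of the same cost. Hence the balanced distance equals $\KR(\mu,\nu)$.
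\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The case $\mu=0$ is trivial. Let $D=\lceil20/\varepsilon\rceil$. Choose a residue modulo $D$ with shared randomness, and delete every edge whose lower endpoint has depth in this residue class. Each edge is deleted with probability $1/D$, and $m^*\le\|\mu\|_1$. By Markov's inequality, with probability at least $0.9$ the maximum matching decreases by at most $\varepsilon\|\mu\|_1/2$. By Lemma \ref{lem:dp}, it remains to estimate $\sum_v(a_v+b_v)$ on the resulting forest, whose components have at most $D$ levels.

Put $f_v=\nu_v-b_v$ and $\nu^+_v=\nu_v+\sum_c\nu_c$. Then \eqref{eq:dp} reads
\[
a_v=\Big[\mu_v+\sum_cf_c-\nu_v^+\Big]_+,\qquad f_v=\min\Big(\nu_v,\ \mu_v+\sum_ca_c\Big).
\]
Let $m_v$ be the $\mu$-mass of the subtree of $v$ in the forest. By induction, $a_v,f_v\in[0,m_v]$.

Define a chain with states $(v,\mathsf a)$ and $(v,\mathsf f)$ for each $v$ with $m_v>0$. From $v$, it moves to a child $c$ with probability $m_c/m_v$ and switches type, or it moves to $\bot$ with probability $\mu_v/m_v$. A label consists of $v$, the type, and $m_v$. Set
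\[
g_{(v,\mathsf a)}(y)=[y-\nu^+_v/m_v]_+,\qquad g_{(v,\mathsf f)}(y)=\min(y,\nu_v/m_v).
\]
Then $V_{(v,\mathsf a)}=a_v/m_v$ and $V_{(v,\mathsf f)}=f_v/m_v$, so the target is
\[
\|\nu\|_1+\sum_{v:\,m_v>0}m_v\big(V_{(v,\mathsf a)}-V_{(v,\mathsf f)}\big).
\]
Take the disjoint union of these chains over the finitely many possible $\mu$, identifying the states $\bot$. This is a labeled chain of depth $D$ that Bob knows. Alice can generate probes in her own part of it, since neither the transitions nor the shape in Lemma \ref{lem:nested} depend on $\nu$.

Let $\delta=\varepsilon/(6D)$. Alice sends $Z=\sum_vm_v\le D\|\mu\|_1$ and draws $O(\delta^{-2})$ nodes independently with probabilities $m_v/Z$. For each drawn node and each type, she sends $O(\log(1/\delta))$ probes. Bob decodes them, takes medians, and applies $g$. With probability at least $0.9$, he obtains all the corresponding values $V$ within $\delta$. With probability at least $0.9$, the sample mean of $V_{(v,\mathsf a)}-V_{(v,\mathsf f)}$ is within $\delta$ of its expectation.

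His estimate of the target then has error at most $3\delta Z\le\varepsilon\|\mu\|_1/2$. The total failure probability is at most $0.3$. Each label has $O(\log(nU))$ bits and $D/\delta=O(\varepsilon^{-3})$, which gives the stated length.
\end{proof}

\section{Estimating Nested Expectations}

We prove Lemma \ref{lem:nested}. Set
\[
A=2\log(D+1),\quad\theta=\frac1{200A},\quad\rho=\frac{\theta}{6A},\quad B=4+\sqrt{6A},\quad C=\frac{36B^2}{\rho}.
\]
Let $\Psi(e)=e^2$ for $|e|\le B$, and $\Psi(e)=2B|e|-B^2$ otherwise. This function is convex and $2B$-Lipschitz.

We first analyze one step. Write $y\in[0,1]$ as $y=z+h$, where $z$ and $h$ are nondecreasing $[0,1]$-valued functions of $y$. Given two distributions $Q$ and $Q'$ of $y$, put $p_u=Q(h>u)$ and $p'_u=Q'(h>u)$, and define
\[
\gamma(Q)=\int_0^1p_u(1-p_u)\,du,\qquad\eta(Q)=\int_0^1\mathrm{H}(p_u)\,du,\qquad K(Q',Q)=\int_0^1\KL(p'_u\|p_u)\,du.
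\]
Here $\mathrm H$ and $\KL$ are the binary entropy and divergence in nats. For $p\le1/2$, we have $p(1-p)\le\mathrm H(p)\le p\ln(e/p)\le p\ln D+1/D$. By symmetry,
\begin{equation}\label{eq:compare}
\gamma(Q)\le\eta(Q)\le A\gamma(Q)+1/D.
\end{equation}

\begin{lemma}\label{lem:step}
For every real number $P$, the number $W=(1-\rho\gamma(Q))(P-\E_Qh)$ satisfies
\[
\E_{Q'}\Psi(W-z)\le\E_{Q'}\Psi(P-y)+2\rho\gamma(Q)+CK(Q',Q)-\theta\gamma(Q')\,\one[\Var_{Q'}(y)>\theta].
\]
\end{lemma}

\begin{proof}
Moments without a subscript refer to $Q'$. Write $\gamma=\gamma(Q)$, $\gamma'=\gamma(Q')$, $K=K(Q',Q)$, and $G=\int_0^1|p'_u-p_u|\,du$. Then $|\E h-\E_Qh|\le G$ and $|\gamma'-\gamma|\le G$.

Put $e=P-\E_Qh-z$ and $e'=P-\E h-z$. Since $W-z=(1-\rho\gamma)e+\rho\gamma(-z)$, convexity and the Lipschitz bound give
\begin{equation}\label{eq:s1}
\E\Psi(W-z)\le\E\Psi(e')+2BG+\rho\gamma-\rho\gamma\,\E\Psi(e).
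\end{equation}
Convexity also gives $\Psi(P-y)\ge\Psi(e')-\Psi'(e')(h-\E h)$. Both $-\Psi'(e')$ and $h$ are nondecreasing in $y$, so their covariance is nonnegative. Hence $\E\Psi(e')\le\E\Psi(P-y)$. We obtain a further gain in each of two cases.

If $|P|>B-2$, then $\Psi(e)\ge(B-4)^2=6A$. Thus $\rho\gamma\,\E\Psi(e)\ge\theta\gamma\ge\theta\gamma'-G$.

If $|P|\le B-2$, then $P-y$ and $e'$ lie in $[-B,B]$ and have the same mean. Thus
\[
\E\Psi(P-y)-\E\Psi(e')=\Var(y)-\Var(z)=\Cov(y+z,h)\ge\Cov(y,h).
\]
For all $u$ and $w$, one of the events $\{h>u\}$ and $\{y>w\}$ contains the other. Indicators of nested events with probabilities $p\le\bar p$ have covariance $p(1-\bar p)\ge p(1-p)\bar p(1-\bar p)$. Integrating over $u$ and $w$, with $\tilde y$ an independent copy of $y$, gives
\[
\Cov(y,h)\ge\gamma'\cdot\tfrac12\E|y-\tilde y|\ge\gamma'\Var(y).
\]

In both cases, \eqref{eq:s1} yields
\[
\E\Psi(W-z)\le\E\Psi(P-y)+3BG+\rho\gamma-\theta\gamma'\,\one[\Var(y)>\theta].
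\]
It remains to bound $G$. Let $\kappa=\KL(p'\|p)$, so that $\kappa\ge(\sqrt{p'}-\sqrt p)^2$. For $p\le1/2$ and $0<\alpha\le1$,
\[
|p'-p|\le2\sqrt{p\kappa}+\kappa\le2\alpha p(1-p)+2\kappa/\alpha.
\]
The resulting bound holds for $p>1/2$ by symmetry. Integrating with $\alpha=\rho/(6B)$ gives $3BG\le\rho\gamma+CK$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:nested}]
Error $1/2$ is trivial. Suppose that a shape $R$ achieves error $\delta\le1/2$. We construct a shape that achieves error $\delta/2$ and is larger by a factor $2^{O(\log^7(D/\delta))}$. Repeating this step proves the lemma.

\textbf{The shape.} Let $N=\lceil c_0(D/\delta)^6\rceil$ for a large absolute constant $c_0$. Let $R_0$ consist of $N$ copies of $R$ with a common root. By taking a median, a probe of shape $R_0$ from $s$ gives an interval of length $2\delta$ in $[0,1]$ that contains $Y_s$ except with probability $O(1/N)$. We regard the coins used for this as part of the probe.

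Obtain $R_{j+1}$ from $R_j$ by attaching $N$ paths of length $D$ to the root, and making each new node the root of a copy of $R_j$. Then $|R_{j+1}|\le(ND+1)|R_j|$. We show that $R_J$ works for a suitable $J=O(A^6)$ that depends only on $D$.

There are finitely many states and label patterns. By the minimax theorem, it suffices to find a successful decoder for each distribution of the starting state $s_0$. Fix such a distribution.

\textbf{Filtrations.} For the analysis, run the chain $s_0,\dots,s_D$ and draw a fresh probe of shape $R_J$ from every $s_t$. Let $\F_t$ be generated by $s_0,\dots,s_t$ and their probes. Let $\G^j_t\subseteq\F_t$ be generated by what the $R_j$-parts of these probes report. The decoder may use any $\G^J_0$-measurable quantity.

Let $[l_t,l_t+2\delta]$ be the interval obtained at $s_t$, and let $\tilde Y_t$ be its point nearest to $Y_{s_t}$. Put $y_t=(\tilde Y_t-l_t)/(2\delta)$ and $z_0=y_0$. For $t\ge1$, put
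\[
z_t=\frac{g_{s_t}(\tilde Y_t)-g_{s_t}(l_t)}{2\delta},\qquad c_t=\frac{g_{s_t}(l_t)-l_{t-1}}{2\delta}.
\]
Let $h_t=y_t-z_t$. Given $\G^0_t$, the number $c_t$ is known, and $z_t$ and $h_t$ are known nondecreasing $[0,1]$-valued functions of $y_t$. Since $Y_{s_t}=\E[V_{s_{t+1}}\mid\F_t]$,
\begin{equation}\label{eq:martingale}
\E\big|\,\E[c_{t+1}+z_{t+1}\mid\F_t]-y_t\,\big|=O(1/(\delta N)).
\end{equation}

Let $Q^j_t$ be the conditional distribution of $y_t$ given $\G^j_t$. For a stopping time $\tau\le D$ of the filtration $\G^j$, define
\[
H_j(\tau)=\E\sum_{t<\tau}\eta(Q^j_t),\qquad\Err_j(\tau)=\E\sum_t\one[\tau=t]\,\Var(y_t\mid\G^j_t).
\]
Let $\tau'$ be the minimum of $\tau$ and the first $t$ with $\Var(y_t\mid\G^{j+1}_t)\le\theta$. It is a stopping time of $\G^{j+1}$. The events $\{\tau=t\}$ and $\{t<\tau\}$ belong to $\G^j_t$. Further conditioning reduces expected variance, and it reduces entropy by the expected divergence. Therefore\begin{gather}
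\Err_{j+1}(\tau)\le\Err_j(\tau),\qquad\Err_{j+1}(\tau')\le\Err_j(\tau)+\theta,\label{eq:err}\\
\Delta:=H_j(\tau)-H_{j+1}(\tau)=\E\sum_{t<\tau}K(Q^{j+1}_t,Q^j_t).\label{eq:delta}
\end{gather}

\textbf{A linear predictor.} Fix $j<J$ and $\tau$ as above. On $\{\tau=t\}$, set $W_t=\E[z_t\mid\G^j_t]$. On $\{t<\tau\}$, set
\[
P_t=\E[c_{t+1}+W_{t+1}\mid\F_t],\qquad W_t=(1-\rho\gamma(Q^j_t))\big(P_t-\E[h_t\mid\G^j_t]\big).
\]
This recursion is affine, with $\G^j_t$-measurable slopes in $[0,1]$. Unrolling it gives $P_t=\E[\xi_t\mid\F_t]$ for a $\G^j_D$-measurable variable $\xi_t$ with $|\xi_t|=O(D/\delta)$.

The $R_{j+1}$-probe at $s_t$ contains $N$ continuations of the walk, with an $R_j$-probe at each later state. Given $s_0,\dots,s_t$ and $\G^j_t$, these are independent and distributed as the true continuation. Averaging $\xi_t$ over them gives a $\G^{j+1}_t$-measurable variable $\tilde P_t$ with
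\begin{equation}\label{eq:sample}
\E\big[\one[t<\tau]\,|\tilde P_t-P_t|\big]=O\big(D/(\delta\sqrt N)\big).
\end{equation}
Let $\zeta=BD/(\delta\sqrt N)$. On $\{t<\tau\}$, condition on $\G^{j+1}_t$ and apply Lemma \ref{lem:step} with $Q=Q^j_t$, $Q'=Q^{j+1}_t$, and $P=\tilde P_t$. The indicator in that lemma equals one when $t<\tau'$. By \eqref{eq:sample}, replacing $\tilde P_t$ with $P_t$ on both sides costs $O(\zeta)$ in expectation. Moreover, Jensen's inequality and \eqref{eq:martingale} give
\[
\E\big[\one[t<\tau]\,\Psi(P_t-y_t)\big]\le\E\big[\one[t<\tau]\,\Psi(W_{t+1}-z_{t+1})\big]+O(\zeta).
\]
We sum these inequalities over $t$, and the $\Psi$ terms telescope. The last term is $\E\Psi(W_\tau-z_\tau)\le\Err_j(\tau)$, because $z_t$ is a $1$-Lipschitz function of $y_t$. By \eqref{eq:compare},
\[
\theta\,\E\sum_{t<\tau'}\gamma(Q^{j+1}_t)\ge6\rho\,(H_{j+1}(\tau')-1).
\]
Let $\tilde W$ be $W_0$ with $P_0$ replaced by $\tilde P_0$. It is $\G^{j+1}_0$-measurable. For large $c_0$, the accumulated error $O(D\zeta)$ is at most $1/200$. Using \eqref{eq:compare} and \eqref{eq:delta}, we obtain
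\begin{equation}\label{eq:key}
\E\Psi(\tilde W-y_0)\le\Err_j(\tau)+2\rho H_j(\tau)+C\Delta-6\rho\,(H_{j+1}(\tau')-1)+\tfrac1{200}.
\end{equation}

\textbf{Entropy decrement.} Start with $j=0$ and $\tau=D$. Since $Y_{s_D}=1$, the variable $y_D$ is $\G^0_D$-measurable, so $\Err_0(D)=0$. Let $\Pi=H_j(\tau)+1$, which always lies in $[1,D+1]$. Repeatedly apply the first applicable rule.
\begin{enumerate}
\item[(a)] If $H_{j+1}(\tau')+1\le\Pi/2$, replace $(j,\tau)$ by $(j+1,\tau')$.
\item[(b)] If $C\Delta\ge\rho\Pi$, replace $(j,\tau)$ by $(j+1,\tau)$.
\item[(c)] Stop.
\end{enumerate}
Rule (a) at least halves $\Pi$, so it is used at most $A$ times. Rule (b) multiplies $\Pi$ by at most $1-\rho/C$, so it is used at most $AC/\rho=O(A^6)$ times. With $J=\lceil A+AC/\rho\rceil+1$, the process stops at some $j<J$. By \eqref{eq:err}, we then have $\Err_j(\tau)\le A\theta=1/200$. Since (a) and (b) both fail, \eqref{eq:key} gives
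\[
\E\Psi(\tilde W-y_0)\le\tfrac2{200}+2\rho(\Pi-1)+\rho\Pi-6\rho(\Pi/2-2)=\tfrac2{200}+10\rho\le\tfrac3{200}.
\]
By Markov's inequality, $|\tilde W-y_0|>1/4$ with probability at most $0.24$. Hence $l_0+2\delta\tilde W$ is within $\delta/2$ of $Y_{s_0}$, except with probability at most $0.24+O(1/N)<1/3$. Finally, $|R_J|/|R|\le N(ND+1)^J=2^{O(\log^7(D/\delta))}$, as required.
\end{proof}

\end{document}
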